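# On the Number of Trainable Parameters in GAN Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discriminator made of one ReLU neuron separates any two distributions on a compact subset of $\mathbb R^d$. That neuron has $d$ free parameters. We ask whether a large network with most of its weights frozen can manage with fewer. For ReLU networks it cannot: whatever the depth, width or weight sharing, fewer than $d$ trainable parameters leave some distributions exactly indistinguishable. For softplus, SiLU and GELU networks, *a single trainable bias* suffices, for almost every choice of the frozen weights. The number $d$ nevertheless remains a threshold. With fewer than $d$ parameters, a network built from maxima and analytic operations controls the bounded Lipschitz distance at best polylogarithmically. One softplus bias attains a rate of this form, while $d$ parameters give a polynomial rate.

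## 1 Introduction

A generative adversarial network (GAN) fits a distribution from a generator set $\mathcal G$ to the empirical measure $\hat\mu_m$ by comparing the means of discriminators from a set $\mathcal F$:
$$
\min_{\nu\in\mathcal G}\Big\{d_{\mathcal F}(\hat\mu_m,\nu):=\sup_{f\in\mathcal F}\big|\mathbb E_{\hat\mu_m}f-\mathbb E_\nu f\big|\Big\}.\tag{1}
$$
Zhang et al. (2018) call $\mathcal F$ *discriminative* if $d_{\mathcal F}(\mu,\nu)=0$ forces $\mu=\nu$. On a compact domain, they show that this happens exactly when $\mathcal F$ and the constants span a dense set of continuous functions. Very small networks therefore qualify.

1. **One non-polynomial neuron** $\sigma(w^\top x+b)$ is discriminative. It has $d+1$ parameters.
2. **One ReLU neuron** with $(w,b)$ on the unit sphere has $d$ parameters. It even controls the bounded Lipschitz (BL) distance: $d_{\rm BL}=\tilde O(d_{\mathcal F}^{2/(d+3)})$.

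These examples minimize the number of neurons. The generalization bound of Zhang et al. for parametric sets, however, depends on the number $p$ of *trainable parameters*. The two counts are quite different. A deep network with a few trainable weights has small $p$, yet each of those weights can move a great many neurons, and only the span of $\mathcal F$ needs to be large. How small can $p$ be?

**Contribution.** We determine the least $p$, both for discrimination and for a polynomial bound on $d_{\rm BL}$.

1. ReLU networks need exactly $d$ parameters to be discriminative. The lower bound covers every semialgebraic discriminator set. See Theorem 2.2.
2. A randomly initialized softplus, SiLU or GELU network of width $2d+2$ is discriminative when just one bias is trained, provided two further hidden layers follow that bias. For $d\ge3$, both layers are necessary. See Theorem 2.3.
3. Among all networks built from maxima and analytic operations, a bound $d_{\rm BL}\le Cd_{\mathcal F}^{\,c}$ is possible exactly when $p\ge d$. One softplus bias gives a polylogarithmic bound. See Section 2.1.
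4. The same threshold separates polynomial from polylogarithmic learning guarantees that are uniform over generator sets. See Section 3.

### 1.1 Notations

Let $X=[-1,1]^d$, let $U$ be its interior, and let $\mu_0$ be the uniform distribution on $X$. All distributions are Borel probability measures on $X$. We write $\|g\|_{\rm BL}=\max\{\|g\|_\infty,\|g\|_{\rm Lip}\}$, and $d_{\rm BL}$ is the distance in (1) for the unit ball of this norm. For an integer vector, $|k|=\sum_i|k_i|$. The formal adjoint of a differential operator $\mathcal L$ is $\mathcal L^*$, and $\tilde O$ hides logarithmic factors. The positive constants $c,C$ may change from line to line. They may depend on $\mathcal F$, but not on the distributions being compared.

## 2 Discriminative properties of small parameter sets

**Definition 2.1.** A set $\mathcal F=\{f_\theta:\theta\in\Theta\}\subset C(X)$ is *semialgebraic with $p$ parameters* if $\Theta$ is a semialgebraic set of dimension $p$ and the map $(\theta,x)\mapsto f_\theta(x)$ has a semialgebraic graph.

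This covers ReLU and leaky ReLU networks with arbitrary frozen or tied weights. It allows convolutions, max pooling, skip connections, low-rank updates, and layer or spectral normalization. The set $\Theta$ need not be bounded.

**Theorem 2.2.** *Let $\mathcal F$ be semialgebraic with $p<d$ parameters. There is a nonzero linear differential operator $\mathcal L$ in $x$, with polynomial coefficients, such that*
$$\mathcal L1=0\qquad\text{and}\qquad \mathcal Lf=0\quad\text{for all }f\in\mathcal F$$
*on $U$ in the weak sense. Consequently, for every $\mu$ whose density is bounded away from zero on some open ball, there is $\nu\ne\mu$ with $d_{\mathcal F}(\mu,\nu)=0$.*

The reason is a dimension count. There are about $N^{2d}$ operators $x^\alpha\partial^\beta$ with exponents up to $N$. Their action on the whole family is described by polynomials of degree $O(N)$ on a set of dimension $p+d<2d$. The proof, in Appendix A, carries out this count across the kinks of the network.

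**Remark 2.1.** The bound is attained by one ReLU neuron. It is also attained by a ReLU network with $d$ trainable biases, namely $f_\theta(x)=\min_i(x_i-\theta_i)_+$ with $\theta\in[-2,2]^d$. Indeed, the right derivative of $s\mapsto\mathbb E_\mu f_{\theta+s\mathbf 1}$ at $0$ is $-\mu\{x_i>\theta_i\text{ for all }i\}$, and these numbers determine $\mu$.

**Remark 2.2.** If $p\le d-2$, the theorem applies to the functions $(f_\theta-s)_+$, $s\in\mathbb R$. It gives $\nu\ne\mu$ such that every $f_\theta(x)$ has the same *law* under both distributions. Passing to the original GAN loss or an $f$-GAN loss then cannot help.

**One bias is discriminative.** Consider the three usual smooth rectifiers, where $\Phi$ is the standard normal distribution function:
$$\text{softplus: }\log(1+e^z),\qquad \text{SiLU: }\frac z{1+e^{-z}},\qquad \text{GELU: }z\Phi(z).$$
Take a fully connected network with one of these activations $\sigma$ and hidden widths $n_1,\dots,n_L$:
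$$h^0=x,\qquad z^j=W^jh^{j-1}+b^j,\qquad h^j=\sigma(z^j),\qquad f=w^\top h^L.$$
Let $f_t$ be the network obtained by adding $t$ to the bias of the first neuron in layer $\ell$. For a compact interval $I$ of positive length, put $\mathcal F_I=\{f_t:t\in I\}$.

**Theorem 2.3.** *Assume $1\le\ell\le L-2$ and $n_1,\dots,n_{\ell+1}\ge2d+2$. For Lebesgue almost every choice of weights and biases, $\mathcal F_I$ is discriminative for every $I$.*

Thus an arbitrarily short coordinate segment in parameter space yields, together with the constants, a dense span in $C(X)$. By analyticity, any fixed pair $\mu\ne\nu$ is separated by all but finitely many $t\in I$.

The proof continues $t$ analytically to $+\infty$. There, the neurons driven by $t$ approach their ReLU limits at rationally independent speeds. Moment matching in $t$ therefore implies moment matching for a family with one independent parameter per driven neuron.

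**Remark 2.3.** For $d\ge3$, the condition $\ell\le L-2$ is necessary for all widths and weights. If $\ell\ge L-1$, every $f_t$ has the form $\sum_j\chi_j\circ\psi_j$, with finitely many fixed smooth maps $\psi_j:X\to\mathbb R^2$ and continuous functions $\chi_j$. Fridman (1972) proved that, for fixed $C^2$ maps on a three-dimensional cube, such sums are nowhere dense in $L^2$. Take a nonzero function orthogonal to these sums on a three-dimensional face of $X$. Its normalized positive and negative parts are indistinguishable by $\mathcal F_I$.

### 2.1 Discriminative power below $d$ parameters

We next ask how well $d_{\mathcal F}$ controls $d_{\rm BL}$, for smooth and nonsmooth architectures together.

**Definition 2.4.** A set $\{f_\theta:\theta\in[-1,1]^p\}$ is a *network class* if $f_\theta(x)$ is computed from real constants and the coordinates of $(\theta,x)$ by finitely many gates. A gate is a sum, a product, a maximum, or a univariate function that is real analytic near the range of its argument.

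This includes all the activations above, as well as tanh, ELU and softmax attention.

**Theorem 2.5.** *Let $\mathcal F$ be a network class with $p<d$, and put $\kappa_0=4(d+1)(d+p)/(d-p)$. For every sufficiently small $\eta>0$ there is a distribution $\nu$, with $d\nu/d\mu_0$ a polynomial taking values in $[\frac12,\frac32]$ on $X$, such that*
$$d_{\mathcal F}(\mu_0,\nu)\le\eta\qquad\text{and}\qquad d_{\rm BL}(\mu_0,\nu)\ge c\,(\log(1/\eta))^{-\kappa_0}.$$

The exponent does not depend on the architecture. In spherical coordinates, one ReLU neuron is a network class with $p=d$. Hence *$d$ is the least number of parameters with which a network class can control $d_{\rm BL}$ polynomially*.

A polylogarithmic bound, on the other hand, needs only one parameter.

**Theorem 2.6.** *In the setting of Theorem 2.3, let $\sigma$ be softplus and $\bar n=1+n_{\ell+1}+\dots+n_L$. Put $\kappa=1/(2\bar n)$ if the trainable neuron has a positive outgoing weight, and $\kappa=1/(4\bar n^2)$ otherwise. For almost every choice of weights and biases and every $I$,*
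$$d_{\rm BL}(\mu,\nu)\le C\Big(\log\frac1{d_{\mathcal F_I}(\mu,\nu)}\Big)^{-\kappa}\qquad\text{whenever }0<d_{\mathcal F_I}(\mu,\nu)\le\tfrac12.\tag{2}$$
*No bound of this form holds with an exponent larger than $1/d$.*

For widths $(2d+2,2d+2,1)$ and a positive outgoing weight, the best exponent therefore lies between $1/(4d+8)$ and $1/d$.

## 3 Generalization property of GANs with few parameters

Let $\hat\mu_m$ come from $m$ independent samples of $\mu$. An *$\epsilon$-minimizer* is a distribution $\nu_m\in\mathcal G$ that solves (1) within $\epsilon$.

Corollary 3.3 of Zhang et al. (2018) concerns even, uniformly bounded discriminator sets that are Lipschitz in a parameter ranging over a cube. It states that, with probability at least $1-\delta$,
$$d_{\mathcal F}(\mu,\nu_m)\le\inf_{\nu\in\mathcal G}d_{\mathcal F}(\mu,\nu)+C_\delta\,m^{-1/2}+\epsilon,\tag{3}$$
where $C_\delta$ is independent of $\mu$ and $\mathcal G$. When $\mu\in\mathcal G$ and $\epsilon\le m^{-1/2}$, their single ReLU neuron achieves $d_{\rm BL}(\mu,\nu_m)=\tilde O(m^{-1/(d+3)})$. With fewer parameters we obtain the following.

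**Corollary 3.1.**

*(i) Let $\mathcal F_I$ and $\kappa$ be as in Theorem 2.6. If $\mu\in\mathcal G$, $m\ge2$ and $\epsilon\le m^{-1/2}$, then $d_{\rm BL}(\mu,\nu_m)\le C_\delta(\log m)^{-\kappa}$ with probability at least $1-\delta$.*

*(ii) Let $\mathcal F$ be any network class with $p<d$, and fix $A>0$. For every large $m$ there is a generator set $\mathcal G=\{\mu_0,\nu\}$ such that $\nu$ is an $m^{-A}$-minimizer for every sample, while $d_{\rm BL}(\mu_0,\nu)\ge c(A\log m)^{-\kappa_0}$.*

## 4 Related work

The closest work is Zhang et al. (2018), whose examples rest on Leshno et al. (1993) and Bach (2017). Park et al. (2025) compare the single-neuron distance with Hölder distances and obtain the exponent $2/(d+3)$ without a logarithm. Stinchcombe and White (1998) show that analytic non-polynomial neurons detect a fixed discrepancy at generic parameters. All these families have at least $d$ parameters. For ridge functions with arbitrary profiles, density is decided by whether a nonzero homogeneous polynomial vanishes on the directions (see Lin and Pinkus, 1993). The operator in Theorem 2.2 plays the role of that polynomial for arbitrary semialgebraic networks.

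Arora et al. (2017) show that a distribution with $\tilde O(p/\eta^2)$ atoms fools a $p$-parameter discriminator within $\eta$. This obstruction is polynomial and holds for every $p$, so it does not detect the threshold $p=d$. Amir et al. (2023) contrast analytic and piecewise linear activations for finitely many moments of measures with boundedly many atoms. Our generic injectivity argument is of the kind they use. Williams et al. (2024) prove universal approximation by training the biases of a random network, with the number of biases growing with the accuracy. Specially constructed activations can encode a dense sequence of functions in one parameter (Maiorov and Pinkus, 1999), whereas Theorem 2.3 uses standard activations and generic weights.

Two techniques are borrowed. Lemma A.1 is a version, with degree bounds, of elimination for holonomic functions. Its use of $Q^\lambda$ and its dimension count come from Bernstein (1972) and Zeilberger (1990); Oaku (2013) treats domains given by polynomial inequalities. Analytic continuation and arithmetic conditions on weights were used by Fefferman (1994) and Vlačić and Bölcskei (2021) to recover a network from its output. Here the network is known and the measure is to be recovered.

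## 5 Conclusions

The single ReLU neuron is optimal in two senses. No semialgebraic set is discriminative with fewer parameters, and no network class with fewer parameters controls the BL distance polynomially. Smooth rectifiers escape the first restriction with one bias, but remain subject to the second.

The parameter thresholds are exact, while the logarithmic exponents are not. We proved a one-bias rate only for softplus, and we do not know whether Theorem 2.3 holds for tanh. Our results concern the objective (1) and leave its optimization aside.

## A Proof of results in Section 2

### A.1 Semialgebraic discriminators

Given polynomials $q_1,\dots,q_r$ in $(\theta,x)$ and $s\in\{-1,0,1\}^r$, let $S_s\subset\Theta\times U$ be the set where $\operatorname{sign}q_j=s_j$ for all $j$.

**Lemma A.1.** *Let each $f_\theta$ be bounded. Suppose that on each $S_s$ the function $f$ is continuous in $x$, and that there is a polynomial $A_s(\theta,x,y)$ with*
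$$A_s(\theta,x,f_\theta(x))=0\ne\partial_yA_s(\theta,x,f_\theta(x))\quad\text{on }S_s.$$
*Let $D\ge1$ bound the degrees of all $q_j$ and $A_s$. Let $\mathcal H(j)$ bound, for every $s$, the dimension of the space of functions $R(\theta,x,f_\theta(x))$ on $S_s$, where $R$ is a polynomial of degree at most $j$. If a positive integer $N$ satisfies*
$$N^{2d}>3^r\,\mathcal H\big(6(r+1)dDN\big),\tag{4}$$
*then some nonzero operator*
$$\mathcal L=\sum_{\alpha,\beta\in\{0,\dots,N\}^d,\ \beta\ne0}c_{\alpha\beta}\,x^\alpha\partial^\beta$$
*satisfies $\int f_\theta\,\mathcal L^*\psi\,dx=0$ for all $\theta\in\Theta$ and $\psi\in C_c^\infty(U)$.*

*Proof.* Fix $s$ and put $B=\partial_yA_s$ and $Q=B^2\prod_{s_j\ne0}q_j^2$. Then $\deg Q\le\delta:=2(r+1)D$. Polynomials will be evaluated at $y=f_\theta(x)$, so $Q>0$ on $S_s$.

For fixed $\theta$, let $V$ be the slice of $S_s$. If some $q_j(\theta,\cdot)$ with $s_j=0$ is not identically zero, then $V$ is null. Otherwise $V$ is open. On an open slice, the implicit function theorem shows that $f_\theta$ is smooth, with $\partial_if_\theta=-\partial_{x_i}A_s/B$. The total derivative of a polynomial $R$ in $x_i$ is therefore $T_iR/Q$, where
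$$T_iR=Q\,\partial_{x_i}R-(Q/B)(\partial_{x_i}A_s)\,\partial_yR$$
is a polynomial of degree at most $\deg R+\delta$. It follows that
$$\partial_i\big(RQ^{\lambda-2j}\big)=\big(Q\,T_iR+(\lambda-2j)R\,T_iQ\big)Q^{\lambda-2j-2}.\tag{5}$$
Start from $R=y$, iterate (5), and pass to a common power of $Q$. On every open slice we obtain
$$x^\alpha\partial^\beta(f_\theta Q^\lambda)=R_{s\alpha\beta}\,Q^{\lambda-2dN}.$$
Here $R_{s\alpha\beta}$ is a polynomial in $(\lambda,\theta,x,y)$ whose degree in $(\theta,x,y)$ is at most $1+dN+2\delta dN\le3\delta dN$.

We now require that $\sum c_{\alpha\beta}(\lambda)R_{s\alpha\beta}=0$ on $S_s$ for every $s$. This is a system of at most $3^r\mathcal H(3\delta dN)$ homogeneous linear equations over $\mathbb R(\lambda)$, in at least $N^{2d}$ unknowns. By (4) it has a nonzero solution. Clear denominators and divide by the largest common power of $\lambda$. The $c_{\alpha\beta}(\lambda)$ are then polynomials, and the corresponding operator $\mathcal L_\lambda$ satisfies $\mathcal L_0\ne0$.

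Fix $\theta$ and an open slice $V$. At each $x_0\in\partial V\cap U$, some $q_j$ with $s_j\ne0$ vanishes, so $Q=O(|x-x_0|^2)$ on $V$. For real $\lambda\ge2dN+1$, equation (5) shows that all derivatives of $f_\theta Q^\lambda$ of order at most $dN$ are $O(|x-x_0|^2)$. The extension of $f_\theta Q^\lambda$ by zero thus belongs to $C^{dN}(U)$ and is annihilated by $\mathcal L_\lambda$. Hence
$$\int_Vf_\theta\,Q^\lambda\,\mathcal L_\lambda^*\psi\,dx=0.$$
The left side is holomorphic for $\operatorname{Re}\lambda>0$, so it vanishes for all $\lambda>0$. Let $\lambda\downarrow0$ by dominated convergence and sum over the open slices. This proves the lemma with $\mathcal L=\mathcal L_0$. ∎

*Proof of Theorem 2.2.* The graph of $f$ is described by signs of finitely many polynomials in $(\theta,x,y)$. For each $(\theta,x)$, one of them vanishes at $y=f_\theta(x)$ without vanishing identically in $y$; otherwise the graph would contain a vertical segment. So $f_\theta(x)$ is a simple root of that polynomial or of one of its $y$-derivatives.

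For each of these finitely many candidates, the set of $(\theta,x)$ at which $f_\theta(x)$ is a simple root is semialgebraic, by the Tarski–Seidenberg theorem. Let the $q_j$ be the polynomials describing these sets. Each nonempty $S_s$ lies in one of the sets, which supplies $A_s$.

The graph has dimension $p+d$, and so does its Zariski closure (Bochnak et al., 1998, §2.8). The affine Hilbert polynomial of that closure has degree $p+d$ (Cox et al., 2015, Ch. 9), so we may take $\mathcal H(j)=O(j^{p+d})$. As $p<d$, condition (4) holds for large $N$. The resulting $\mathcal L$ annihilates constants because all its terms have $\beta\ne0$.

Finally, $\mathcal L^*$ is nonzero and has polynomial coefficients. There is therefore a smooth $\psi$, compactly supported in the given ball, with $\mathcal L^*\psi\ne0$. For small $\varepsilon>0$, the measure $\nu=\mu+\varepsilon(\mathcal L^*\psi)\,dx$ is the required distribution. ∎

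### A.2 One trainable bias

**The limiting network.** Call the trainable neuron $0$, and let $\mathbf e_1$ be the first basis vector. Define slopes by
$$\lambda^\ell=\mathbf e_1,\qquad\lambda^{j+1}=W^{j+1}(\lambda^j)_+,$$
and let $M$ be the last hidden layer with $\lambda^M\ne0$. For almost all weights, every entry of $\lambda^{j+1}$ is nonzero unless $(\lambda^j)_+=0$. We assume this from now on. In particular, $M\ge\ell+1$.

Call neuron $0$ and the neurons of layers $\ell+1,\dots,M$ *moving*. There are $n\le\bar n$ of them. Write the slope of a moving neuron $i$ as $s_i\omega_i$, with $s_i=\pm1$ and $\omega_i>0$. Let $D^j$ be the diagonal $0$–$1$ matrix selecting the positive entries of $\lambda^j$.

Let $\bar h^\ell$ be the output of layer $\ell$ of $f_t$, with the activation of neuron $0$ replaced by the identity. For $\ell<j\le M$, put
$$\bar z^j=W^j\bar h^{j-1}+b^j,\qquad\bar h^j=D^j\bar z^j,$$
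and put $\bar z_0=z_0$. For every moving neuron,
$$u_i:=s_i\bar z_i=\omega_it+y_i(x)$$
with $y_i$ smooth. We number the neurons of layer $\ell+1$ as $1,\dots,n_{\ell+1}$.

Let $G$ be the map from $h^M$ to the output. *Either $M=L$ and $G$ is linear, or $M<L$ and $D^M=0$.* Put $\tau(u)=\sigma(-u)$. Let $q=1$ for softplus and SiLU, and $q=2$ for GELU.

**Lemma A.2.** *The following hold for almost all weights and biases.*

*(a) The numbers $\omega_i^q$ are linearly independent over $\mathbb Q$, and $|\langle k,\omega\rangle|\ge c|k|^{-(n-1/2)}$ for all nonzero $k\in\mathbb Z^n$.*

*(b) If $M\ge\ell+2$, then $\gamma:=\partial_1G(0)\ne0$, and no entry $J_i$ of the first row of $W^MD^{M-1}W^{M-1}\cdots D^{\ell+2}W^{\ell+2}$ is an integer. For $M=\ell+2$, this product means $W^{\ell+2}$.*

*(c) The map $(y_1,\dots,y_{n_{\ell+1}})$ is injective on $X$. For softplus it is bi-Lipschitz. For GELU and every large integer $t$, the vectors $(\tau(u_i))_{1\le i\le n_{\ell+1}}$ at distinct points of $X$ are not proportional.*

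*Proof.* Draw all parameters as independent standard Gaussians. There are finitely many choices of $M$ and the matrices $D^j$. Fix one, with $D^j\ne0$ for $\ell<j<M$, and compute the slopes using these fixed matrices.

(a) Given the earlier layers, each of $\lambda^{\ell+1},\dots,\lambda^M$ is a nondegenerate Gaussian vector. Thus $\omega'=(\omega_i)_{i\ne0}$ has a density, while $\omega_0=1$. This gives rational independence. In a unit cube, the set where $\langle k',\omega'\rangle$ is within $|k'|^{-(n-1/2)}$ of an integer has measure at most $2|k'|^{-(n-1/2)}$. These measures are summable over nonzero $k'\in\mathbb Z^{n-1}$, so Borel–Cantelli gives the inequality.

(b) Each $J_i$ is a nonconstant polynomial in the weights. The number $\gamma$ is analytic in the parameters, and is positive when they are all positive.

(c) Let $h$ be a smooth injective map on $\mathbb R^d$. Then
$$(x,x',W,b)\mapsto\big(Wh(x)+b,\ Wh(x')+b\big)$$
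is a submersion on $\{x\ne x'\}$. Suppose a set $Z$ is covered by countably many submanifolds of codimension greater than $2d$. Its preimage then projects to a null set of $(W,b)$. So, almost surely, no pair $x\ne x'$ is mapped into $Z$.

Apply this layer by layer to $Z=\{\sigma_i(z_i)=\sigma_i(z_i')\text{ for all }i\}$, where each $\sigma_i$ is $\sigma$ or the identity. The zero set of a nonzero analytic function on $\mathbb R^2$ is covered by countably many smooth curves, so the codimension is at least $2d+2$. Hence $h^1,\dots,h^{\ell-1},\bar h^\ell$ and $\bar z^{\ell+1}$ are injective. The last two depend on $t$ only through a translation.

For GELU, $|\tau(u)|=u\Phi(-u)$ has a negative derivative for $u>1$. Consider the pairs $(z,z')$ for which all $s_iz_i,s_iz_i'>1$ and $\log|\tau(s_iz_i)|-\log|\tau(s_iz_i')|$ is independent of $i$. They form a submanifold of codimension $n_{\ell+1}-1>2d$. Apply the same argument to it, with $h=\bar h^\ell$, for each integer $t$ and each choice of signs.

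For softplus, suppose that $h$ is an immersion. The condition $W\,dh_x(v)=0$ has codimension at least $2d+2$, while the pairs $(x,v)$ with $\|v\|=1$ have dimension $2d-1$. So $Wh+b$ is almost surely an immersion. Since $\sigma'>0$, this property passes through all the layers. An injective immersion is bi-Lipschitz on $X$. ∎

*Proof of Theorem 2.3.* Put $\rho=\mu-\nu$ and $\Delta(t)=\int f_t\,d\rho$. This function is real analytic on $\mathbb R$. We must show that $\Delta\equiv0$ implies $\rho=0$.

**Step 1: expansion at infinity.** This step holds for any $\mu,\nu$. All three activations satisfy $\sigma(z)-\sigma(-z)=z$, and hence
$$\sigma(z)=1_{\{s=1\}}z+\tau(sz)\qquad(s=\pm1).$$
Insert a complex variable $\xi$ into $\tau$ by defining, for softplus, SiLU and GELU respectively,
$$\tau(u;\xi)=\log(1+\xi e^{-u}),\qquad-\frac{\xi ue^{-u}}{1+\xi e^{-u}},\qquad-\xi u\Phi(-u).$$
Then $\tau(u;1)=\tau(u)$ and $\tau(u;\xi)=\sum_{j\ge1}\tau_j(u)\xi^j$. These formulas, together with
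$$\Phi(-u)=\frac{e^{-u^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-uv-v^2/2}\,dv,$$
give two facts.

- As $u\to+\infty$, $\tau(u+r;\xi)$ is holomorphic and tends to zero uniformly for complex $|r|\le1$ and $|\xi|\le e^{u^q/8}$.
- Every derivative $\tau_j^{(l)}(u)$, $l\ge0$, is $e^{-ju^q/q}$ times a factor. The factor is a constant for softplus and a polynomial for SiLU. For GELU it is holomorphic of polynomial growth on $\operatorname{Re}u\ge0$.

Give each moving neuron its own variable $\xi_i$. Set $r_0=0$, set $e_i=0$ at the other neurons of layer $\ell$, and define recursively
$$e_i=1_{\{s_i=1\}}r_i+\tau(u_i+s_ir_i;\xi_i),\qquad r^{j+1}=W^{j+1}e^j,\qquad H(\xi;u)=G(e^M)-G(0).\tag{6}$$
At $\xi=\mathbf 1$, induction gives $r_i=z_i-\bar z_i$ and $e_i=h_i-\bar h_i$. Since $G$ is linear or $\bar h^M=0$,
$$f_t=G(\bar h^M)+H(\mathbf 1;u).$$
The first term is a constant multiple of $t$ plus a function of $x$. As $\rho(X)=0$, its integral is a constant $E_0$.

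By the first fact, there is $t_0\ge1$ such that, for $t\ge t_0$ and $x\in X$, all $u_i$ are positive and $H(\cdot\,;u)$ is holomorphic and bounded by $1$ on the polydisc of radius $e^{ct^q}$. Cauchy's estimates give
$$H(\xi;u)=\sum_{k\ne0}H_k(u)\xi^k,\qquad|H_k(u)|\le e^{-c|k|t^q}.\tag{7}$$
Substitute Taylor series into (6). Each $H_k$ is then a finite linear combination, with constant coefficients, of products of factors $\tau_j^{(l)}(u_i)$. In each product, the indices $j$ attached to neuron $i$ sum to $k_i$. By the second fact,
$$\int H_k(u)\,d\rho=e^{-\Lambda_kt^q}E_k(t),\qquad\Lambda_k=\frac1q\sum_ik_i\omega_i^q.$$
Here $E_k$ is a constant for softplus and a polynomial for SiLU. For GELU it is holomorphic on $\operatorname{Re}t\ge t_0$, with $|E_k(t)|\le C_k|t|^{C_k}e^{C_k\operatorname{Re}t}$. Altogether,
$$\Delta(t)=\sum_{k\in\mathbb Z_{\ge0}^n}e^{-\Lambda_kt^q}E_k(t)\qquad(t\ge t_0).\tag{8}$$

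**Step 2: the terms vanish separately.** We first claim that a bound $E_k(t)=O(e^{-ct^q})$ for real $t\to+\infty$ forces $E_k\equiv0$. This is clear for polynomials.

For GELU, consider $t^{-C_k}E_k(t)e^{a(t-t_0)}$ with $a>0$. It has exponential type and is bounded on $[t_0,\infty)$. On the line $\operatorname{Re}t=t_0$, it is bounded independently of $a$. The Phragmén–Lindelöf principle in the two quadrants makes it bounded in the half-plane, hence bounded by its supremum on that line. Letting $a\to\infty$ proves the claim.

Now let $\Delta\equiv0$. The $\Lambda_k$ are distinct by Lemma A.2(a), and they tend to infinity. If some $E_k$ is nonzero, choose the one with least $\Lambda_k$. The sum of all other terms in (8) is $O(e^{-(\Lambda_k+c)t^q})$: use (7) for indices of large degree, and the growth bounds for the finitely many remaining ones. This contradicts the claim. So all $E_k$ vanish, and
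$$\int H(\xi;u)\,d\rho=0\qquad(t\ge t_0,\ |\xi_i|\le1).\tag{9}$$

**Step 3: recovering $\rho$ when $M\ge\ell+2$.** Let $*$ be the first neuron of layer $M$, and put $a_i=s_*J_i\notin\mathbb Z$. Set all $\xi_i$ to zero except $\xi_*$ and those of layer $\ell+1$. Then (6) gives
$$s_*r_*=\sum_{i=1}^{n_{\ell+1}}a_i\tau(u_i;\xi_i),\qquad e^M=D^Mr^M+\tau(u_*+s_*r_*;\xi_*)\,\mathbf e_1.$$
Since $G$ is linear or $D^M=0$,
$$\partial_{\xi_*}H\big|_{\xi_*=0}=\gamma\,\tau_1\Big(u_*+\sum_{i=1}^{n_{\ell+1}}a_i\tau(u_i;\xi_i)\Big).\tag{10}$$
By (9), this has zero integral against $\rho$. For a multi-index $\alpha$ over layer $\ell+1$, write
$$m_\alpha=\int e^{-y_*}\prod_ie^{-\alpha_iy_i}\,d\rho.$$

*Softplus.* The right side of (10) is $\gamma e^{-u_*}\prod_i(1+\xi_ie^{-u_i})^{-a_i}$. For the index $k$ with $\xi^k=\xi_*\xi^\alpha$, we therefore have
$$E_k=\gamma\,m_\alpha\prod_i\binom{-a_i}{\alpha_i}.\tag{11}$$
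The binomial coefficients are nonzero, so every $m_\alpha$ vanishes.

*SiLU.* Here $\tau_1(u)=-ue^{-u}$. The coefficient of $\xi^\alpha$ in (10) is $\gamma e^{-u_*-\sum_i\alpha_iu_i}$ times a polynomial in $u$ of degree $|\alpha|+1$. The top-degree part of that polynomial is $-u_*\prod_i(a_iu_i)^{\alpha_i}/\alpha_i!$. The coefficient of $t^{|\alpha|+1}$ in the corresponding $E_k$ is thus a nonzero multiple of $m_\alpha$. Again every $m_\alpha$ vanishes.

In both cases, the functions $e^{-y_i}$ separate points by Lemma A.2(c). Stone–Weierstrass gives $e^{-y_*}\rho=0$, so $\rho=0$.

*GELU.* Fix a large integer $t$ and put $\phi_i=-\tau(u_i)>0$ for $1\le i\le n_{\ell+1}$. Expression (10) is entire in $\xi$, and all $a_i\ne0$. Hence
$$\int\sigma\big(R\langle v,\phi\rangle-u_*\big)\,d\rho=0\qquad\text{for all }v\in\mathbb R^{n_{\ell+1}},\ R>0.$$
Dividing by $R$ and letting $R\to\infty$ gives $\int\langle v,\phi\rangle_+\,d\rho=0$. So the image of $\phi_1\rho$ under $\pi=(\phi_i/\phi_1)_{i\ge2}$ annihilates every ReLU neuron with bias. These neurons have dense span on compact sets (Leshno et al., 1993), so the image is zero. By Lemma A.2(c), $\pi$ is a continuous injection on $X$. Hence $\rho=0$.

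**Step 4: the case $M=\ell+1$.** Since $\ell+1<L$, all outgoing weights of neuron $0$ are negative. Let $f_t^\circ$ be the network in which neuron $0$ alone has the identity activation. It corresponds to $\xi_0=0$ and all other $\xi_i=1$. Therefore
$$\Delta^\circ(t):=\int f_t^\circ\,d\rho=\sum_{k:\,k_0=0}e^{-\Lambda_kt^q}E_k(t)\qquad(t\ge t_0).\tag{12}$$
By Step 2 and analyticity, $\Delta^\circ$ vanishes on $\mathbb R$.

Negate the incoming weights, the bias and the outgoing weights of neuron $0$. This turns $f_t^\circ$ into $f_{-t}^\circ$. The reflection preserves Lebesgue measure, so we may assume that the reflected parameters also satisfy all the generic conditions above. For them, $M\ge\ell+2$. Steps 1 and 2 apply to the reflected $f^\circ$ with $\xi_0$ fixed at zero, and Step 3 uses only $\xi_0=0$. Hence $\rho=0$. ∎

## B Proof of results in Section 2.1

*Proof of Theorem 2.5.* We approximate $f$ by a piecewise polynomial of degree $K$, with error $Ce^{-cK}$ and a number of pieces independent of $K$. We then apply Lemma A.1.

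Fix a point $\zeta\in[-1,1]^p\times X$. A *branch* at $\zeta$ replaces each maximum gate by one of the arguments that attain it at $\zeta$. On each branch, every gate is analytic near $\zeta$. Choose a small box around $\zeta$ on which all these Taylor series converge geometrically, and on which every maximum that is strict at $\zeta$ stays strict.

At a point of this box, select a branch by visiting the gates in order. At a maximum that is strict at $\zeta$, keep the winner. At any other maximum, choose the argument whose degree-$K$ Taylor polynomial is larger, taking the first in a tie. Let $\tilde f$ be the degree-$K$ Taylor polynomial of the selected output. Each choice loses at most $Ce^{-cK}$ and all gates are locally Lipschitz, so $|f-\tilde f|\le Ce^{-cK}$.

Cover the domain by finitely many such boxes, and at each point use the first box that contains it. The pieces of $\tilde f$ are determined by the signs of $r$ polynomials of degree at most $K$, with $r$ independent of $K$. On $S_s$, the function $\tilde f$ equals a polynomial $P_s$. Lemma A.1 applies to $\tilde f$ with
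$$A_s=y-P_s,\qquad D=K,\qquad\mathcal H(j)=(jK+1)^{p+d}.$$
Condition (4) follows from $N^{2d}>C(K^2N)^{p+d}$. It therefore holds for some
$$N\le CK^{2(d+p)/(d-p)}.$$

Let $\mathcal L$ be the resulting operator, and put $\chi=\prod_i(1-x_i^2)^{N+1}$. The operator $\psi\mapsto\mathcal L^*(\chi\psi)$ is nonzero and has order at most $N$ in each variable. Let $\partial^\alpha$ be a derivative of least total order that occurs in it with a nonzero coefficient. Then $g=\mathcal L^*(\chi x^\alpha)$ is a nonzero polynomial, of degree at most $4N+2$ in each variable.

The function $\chi x^\alpha$ is a product of univariate factors vanishing to order $N+1$ at $\pm1$. Cutting off each factor approximates it by functions in $C_c^\infty(U)$, uniformly in all derivatives of order at most $N$ in each variable. Hence
$$\int g\,d\mu_0=0,\qquad\int\tilde f_\theta\,g\,d\mu_0=0\quad\text{for all }\theta.$$

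Rescale so that $\|g\|_\infty=\frac12$, and put $\nu=(1+g)\mu_0$. Then $d_{\mathcal F}(\mu_0,\nu)\le Ce^{-cK}$. Markov's inequality for polynomials gives $\|g\|_{\rm BL}\le CN^2$, so $|g|\ge\frac14$ on a set of measure at least $cN^{-2d}$. Testing against $g$ yields
$$d_{\rm BL}(\mu_0,\nu)\ge\frac{\int g^2\,d\mu_0}{\|g\|_{\rm BL}}\ge cN^{-2d-2}\ge cK^{-\kappa_0}.$$
Take $K=\lceil C\log(1/\eta)\rceil$. ∎

*Proof of Theorem 2.6.* We use the notation of Appendix A.2. Let $\eta=\max_I|\Delta|$. Since $d_{\rm BL}\le2$, we may assume that $\eta$ is small.

**Propagation of smallness.** For softplus the $E_k$ are constants. By (7), there is $R\ge t_0$, independent of $\rho$, such that
$$|E_k|e^{-\Lambda_kR}\le Ce^{-|k|}.\tag{13}$$
So (8) extends $\Delta$ holomorphically to $\operatorname{Re}t>R$, with a uniform bound. By joint analyticity of $f_t(x)$ and compactness of $X$, the function $\Delta$ also extends, with a uniform bound, to a fixed thin rectangle containing $I$ and $R+1$. The two extensions agree on their overlap.

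The map $\varphi(t)=(t-R-1)/(t-R+1)$ sends the half-plane onto the unit disc. The two-constants theorem, applied on the union of the two regions, gives $|\Delta|\le C\eta^c$ on the compact set $\{|\varphi|\le\frac12\}$. Also, $1-|\varphi(R+1+iv)|\ge2/(4+v^2)$. Hadamard's three-circles theorem therefore gives
$$|\Delta(R+1+iv)|\le C\eta^{c/(1+v^2)}\qquad(v\in\mathbb R).\tag{14}$$

**Bounding the coefficients.** Put $N=(\log(1/\eta))^{1/(2n)}$. By Lemma A.2(a), the frequencies $\Lambda_k$ with $|k|\le N$ are separated by $\delta=cN^{-(n-1/2)}$. Put $T=2\pi/\delta$. By (13) and (14),
$$\Big|\sum_{|k|\le N}E_ke^{-\Lambda_k(R+1+iv)}\Big|\le Ce^{-cN}\qquad(|v|\le T).$$
Ingham's inequality (1936) bounds the sum of the squared coefficients of a trigonometric sum with $\delta$-separated frequencies by an absolute constant times its mean square on $[-T,T]$. Using this for $|k|\le N$, and (13) for $|k|>N$, we obtain
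$$|E_k|e^{-\Lambda_k(R+1)}\le Ce^{-cN}\qquad\text{for all }k.\tag{15}$$

**From moments to the BL distance.** Suppose that neuron $0$ has a positive outgoing weight, so that $M\ge\ell+2$. For fixed $a\notin\mathbb Z$,
$$\Big|\binom{-a}{j}\Big|=\prod_{l=0}^{j-1}\frac{|a+l|}{l+1}\ge c^j.$$
The identity (11) holds for every $\rho$, so (15) gives $|m_\alpha|\le Ce^{C|\alpha|-cN}$.

Let $\|g\|_{\rm BL}\le1$. The map $\phi=(e^{-y_i})_{1\le i\le n_{\ell+1}}$ is bi-Lipschitz. By Lipschitz extension, $ge^{y_*}=\Psi\circ\phi$, where $\|\Psi\|_{\rm BL}\le C$ on a fixed cube containing $\phi(X)$. Jackson's theorem gives a polynomial of degree $K$ within $C/K$ of $\Psi$ on that cube. This polynomial is bounded by $C$ on the cube, so its coefficients have absolute sum at most $Ce^{CK}$. Hence
$$\Big|\int g\,d\rho\Big|\le\frac CK+Ce^{CK-cN}.$$
Taking $K$ to be the integer part of a small multiple of $N$ gives $d_{\rm BL}\le C/N$. Since $n\le\bar n$, this proves (2).

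If all outgoing weights are negative, then (12), (13) and (15) give $|\Delta^\circ|\le Ce^{-cN}$ on $[R+1,R+2]$. Apply the case just proved to the reflected network $f^\circ$, as in Step 4. This gives $d_{\rm BL}\le CN^{-1/(2\bar n)}$, and (2) follows.

**The exponent is at most $1/d$.** The functions $t\mapsto f_t(x)$ are holomorphic and uniformly bounded on a fixed neighborhood of $I$. Truncating their Chebyshev series gives continuous functions $g_0,\dots,g_K$ with
$$f_t(x)=\sum_{j=0}^Kg_j(x)t^j+O(e^{-cK})\qquad\text{on }I\times X.$$
By Carathéodory's theorem, some $\nu$ with at most $K+2$ atoms has the same $g_j$-moments as $\mu_0$. Then $d_{\mathcal F_I}(\mu_0,\nu)\le Ce^{-cK}$. Testing against the distance to these atoms, truncated at $1$, gives $d_{\rm BL}(\mu_0,\nu)\ge cK^{-1/d}$. Let $K\to\infty$. ∎

## C Proof of results in Section 3

*Proof of Corollary 3.1.* (i) The set $\{af_t:|a|\le1,\ t\in I\}$ is even, bounded and Lipschitz in $(a,t)$, and it defines the same distance as $\mathcal F_I$. So (3) gives $d_{\mathcal F_I}(\mu,\nu_m)\le C_\delta m^{-1/2}$. For large $m$, apply Theorems 2.3 and 2.6. The remaining values of $m$ are covered by enlarging $C_\delta$.

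(ii) Take $\nu$ from Theorem 2.5 with $\eta=m^{-A}$. The triangle inequality gives $d_{\mathcal F}(\hat\mu_m,\nu)\le d_{\mathcal F}(\hat\mu_m,\mu_0)+m^{-A}$ for every sample, so $\nu$ is an $m^{-A}$-minimizer. ∎
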